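# Overlapping split formulations: Approximating the convex hull of a disjunction at the size of big-M

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a disjunction of $k$ subsets of an $n$-dimensional box, each defined by $m$ convex additively separable constraints. For fixed $m$, the big-M formulation has $O(n+k)$ variables and constraints, while the convex hull formulation has order $nk$. We show that, up to any fixed error, the strength of the second is available at the size of the first. Adding $O_{\varepsilon,m}(n)$ variables and linear inequalities to big-M, a number independent of $k$, brings its relaxation within $\varepsilon$ times the diameter of the box of the hull relaxation. More generally, $P\le n$ auxiliary variables suffice with $P\,2^{O(n/P)}$ inequalities, and this trade-off is optimal. One set of $O(n)$ auxiliary variables can also serve $L$ disjunctions with a bounded number of terms, which reduces the size from order $nL$ to $O(n+L)$. When the error must be small in every coordinate, size $O((nk^{1-\delta}+k)\log n)$ suffices with $\delta=\Omega(\varepsilon^2/m)$. In that case, for fixed $m$, the best bound independent of $k$ is $n^{\tilde\Theta(1/\varepsilon^2)}$.

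## 1 Introduction

A disjunctive constraint requires a point to lie in one of several convex sets. There are two standard ways to express it in a mixed-integer program (MIP). The *big-M* formulation adds one binary variable per disjunct, but its continuous relaxation can be very weak. The *convex hull* formulation [3, 5] has the strongest possible relaxation, but it copies every variable for every disjunct. With $n$ variables and $k$ disjuncts, the choice is between size $n+k$ and size $nk$.

Kronqvist, Misener and Tsay [11] asked for formulations that are both small and close to the hull. They considered disjuncts with a few convex separable constraints, as in clustering and in optimization over neural networks. Their *$P$-split formulations* partition the variables into $P$ groups and disaggregate one partial sum per group. These formulations perform well in experiments. In the worst case, however, they need order $nk$ variables to come within a small constant distance of the hull (Section 3).

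This paper shows that the aim of [11] can be met for all such disjunctions over a box. We replace the partition by random overlapping groups. Each group carries a small model of the whole disjunction and a single auxiliary variable, shared by all disjuncts. One inequality bounds the average of these variables. For fixed accuracy and a fixed number of constraints per disjunct, we obtain the following.

- The hull can be approximated at size $O(n+k)$, in the mean norm or in the Euclidean norm (Theorem 1 and Corollary 1).
- The hulls of $L$ disjunctions with a bounded number of terms can be approximated simultaneously at size $O(n+L)$ (Theorem 2).
- In the maximum norm, there are approximations of polynomial size independent of $k$, and others that save a power of $k$ over the hull formulation (Theorems 3 and 4).
- The trade-off in Theorem 1 is optimal. The dependence on the accuracy in Theorems 1 and 3 is optimal up to logarithmic factors in the exponent (Theorems 5 and 6).

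Related work removes the variable copies under special structure, such as common left-hand sides [10, 12], a common tangent structure [18], or cross polytopes [16]. Even for one ReLU neuron, the resulting description has exponentially many inequalities [2]. Conforti, Di Summa and Faenza [8] showed that polynomial-size formulations of the hull of two polytopes need $\Omega(n)$ auxiliary variables, and $\Omega(n/\log n)$ for approximations. We know of no earlier approximation of size $o(nk)$ for the class considered here, even with one linear inequality per disjunct.

Sampling variables is an established way to estimate the value of a linear program [1], to learn its multipliers [9], and to decompose it [15]. Those methods treat one objective at a time. A formulation must handle all objectives and all fractional values of the binary variables at once.

Section 2 gives the assumptions and two lemmas. Section 3 presents the formulations and the main theorem. Section 4 treats multiple disjunctions, Section 5 the maximum norm, and Section 6 lower bounds. Section 7 discusses computation.

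## 2 Background

We consider disjunctions

$$
\bigvee_{l\in[k]}\begin{bmatrix}H_l(x)\le b_l\\ x\in\mathcal X\end{bmatrix},
\qquad H_l(x)=\sum_{i=1}^n h_{l,i}(x_i)\in\mathbb R^m. \tag{1}
$$

Let $S_l$ be the feasible set of disjunct $l$, and let $\sigma_l(c)=\max_{x\in S_l}c\cdot x$.

**Assumption 1.** The components of each $h_{l,i}$ are continuous and convex, and each $S_l$ is nonempty.

**Assumption 2.** The domain is a box, scaled so that $\mathcal X=[0,1]^n$.

**Assumption 3.** In Sections 3 and 4, the total number of disjuncts is at most $2^n$.

No bound on coefficients or slopes is assumed, and no constraint qualification. Throughout, $0<\varepsilon<1$, and $C$ denotes a sufficiently large absolute constant.

Let $\Delta$ be the standard simplex in $\mathbb R^k$ and let $S(\lambda)=\sum_l\lambda_lS_l$. The relaxation of the hull formulation projects onto

$$
\mathcal H=\operatorname{conv}\bigcup_l S_l\times\{e_l\}=\{(x,\lambda):\lambda\in\Delta,\ x\in S(\lambda)\}.
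$$

**Definition 1.** A *linear relaxation* of (1) is a system of linear inequalities in $(x,\lambda)\in\mathcal X\times\Delta$ and auxiliary variables, whose projection onto $(x,\lambda)$ contains $\mathcal H$. The constraints defining $\mathcal X\times\Delta$ are not counted. Its *error* in a norm is the largest value of $\operatorname{dist}(x,S(\lambda))$ over its solutions.

The error is measured at every fixed $\lambda$, so it remains valid after branching on $\lambda$. The *maximum error* uses $\|x\|_\infty$. The *mean error* uses $\|x\|_w=\sum_iw_i|x_i|$, where $w$ is any prescribed positive probability vector. By duality,

$$
\operatorname{dist}(x,S(\lambda))=\max_c\Big[c\cdot x-\sum_l\lambda_l\sigma_l(c)\Big], \tag{2}
$$

where $c$ ranges over $\|c\|_1\le1$ in the first case and over $|c_i|\le w_i$ in the second. The bracket equals $\min_{y\in S(\lambda)}c\cdot(x-y)$, so it is 1-Lipschitz in $c$ for the $\ell_1$ norm.

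We now fix a disjunct and omit $l$. For later use, we allow the more general form

$$
S=\{x\in\mathcal X: H(x)\le b\text{ for some }b\in B\}, \tag{3}
$$

with $B\subset\mathbb R^m$ compact and convex. For a multiplier $\mu\in\mathbb R^m_+$, define

$$
\begin{aligned}
\varphi_i(y,\mu)&=\mu\cdot h_i(y)-\min_{[0,1]}\mu\cdot h_i, &
g(\mu)&=\max_{b\in B}\mu\cdot b-\sum_i\min_{[0,1]}\mu\cdot h_i,\\
\psi_i(a,\mu)&=\max_{y\in[0,1]}\,[ay-\varphi_i(y,\mu)], &
\Lambda(c,\mu)&=\sum_i\psi_i(c_i,\mu)+g(\mu).
\end{aligned}
$$

Let $h_i'$ be the right derivative, and let $t,u$ be independent and uniform on $(0,1)$. Put

$$
\begin{aligned}
\pi_i(a,\mu)&=\Pr\big[\operatorname{sgn}(a)\,\mu\cdot h_i'(t)>u|a|\big],\\
f_i(y,\mu)&=\Pr\big[\operatorname{sgn}(y-t)\,\mu\cdot h_i'(t)>uw_i\big].
\end{aligned}
$$

The function $f_i$ is 1-Lipschitz in $y$. Lemma 1 relates the Lagrangian to these bounded quantities.

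**Lemma 1.**

1. Every $x\in S$ satisfies $\sum_i\varphi_i(x_i,\mu)\le g(\mu)$, and so $g\ge0$. Moreover, $\sigma(c)=\inf_{\mu\ge0}\Lambda(c,\mu)$.
2. We have $\psi_i(a,\mu)=a_+-|a|\pi_i(a,\mu)$. In particular, $\psi_i(a,\mu)$ lies between $0$ and $a$.
3. If $|a|\le w_i$, then $ay-\psi_i(a,\mu)\le w_if_i(y,\mu)\le\varphi_i(y,\mu)$.

*Proof.* The first inequality follows by multiplying (3) by $\mu$. Next,

$$
\sigma(c)=\max_{(x,b)\in\mathcal X\times B}\ \inf_{\mu\ge0}\,[c\cdot x-\mu\cdot(H(x)-b)].
$$

Since $\mathcal X\times B$ is compact, the minimax theorem exchanges the two operations. This proves part 1.

The function $v(t)=\mu\cdot h_i'(t)$ is nondecreasing. Hence

$$
\psi_i(a,\mu)=\int_0^1 e,\quad\text{where } e=(a-v)_+-(-v)_+,
\qquad
\varphi_i(y,\mu)=\int_0^yv_++\int_y^1(-v)_+ .
$$

Checking signs gives $e=a_+-\min\{|a|,(\operatorname{sgn}(a)v)_+\}$, which proves part 2. Finally,

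$$
w_if_i(y,\mu)=\int_0^y\min\{w_i,v_+\}+\int_y^1\min\{w_i,(-v)_+\}\le\varphi_i(y,\mu).
$$

For $|a|\le w_i$, we have $a-e\le\min\{w_i,v_+\}$ and $-e\le\min\{w_i,(-v)_+\}$. Integrating these over $(0,y)$ and $(y,1)$, respectively, completes part 3. ∎

Lemma 2 shows that a small sample of variables represents all multipliers simultaneously.

**Lemma 2.** Let $F(i,\mu)$ be either $f_i(x_i,\mu)$ for a fixed $x$, or $\pi_i(c_i,\mu)$ for a fixed $c$. For independent, identically distributed indices $i_1,\dots,i_R$,

$$
\mathbb E\sup_{\mu\ge0}\Big|\frac1R\sum_{r=1}^RF(i_r,\mu)-\mathbb EF(i_1,\mu)\Big|=O\big(\sqrt{m/R}\big),
$$

with an absolute implied constant.

*Proof.* By continuity, it suffices to consider rational $\mu$. In both cases $F(i,\mu)=\Pr[\mu\cdot z>z_0\mid i]$ for a random vector $(z,z_0)\in\mathbb R^{m+1}$ that does not depend on $\mu$. These events are halfspaces through the origin, so they form a class of VC dimension at most $m+1$.

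For a class of VC dimension $d$, the expected largest difference between a probability and its frequency in $R$ samples is $O(\sqrt{d/R})$ [17, Theorem 8.3.23]. Apply this to $R$ independent copies of $(i,t,u)$. Averaging over $t$ and $u$ cannot increase the expected supremum, by Jensen's inequality. ∎

We also use McDiarmid's inequality [14]. If a function $Z$ of $M$ independent variables changes by at most $\beta/M$ when one variable changes, then $\Pr[Z>\mathbb EZ+\eta]\le e^{-2\eta^2M/\beta^2}$.

## 3 Formulations with the size of big-M

Fix positive integers $P,R,N$. Let $\eta=1/N$ and $\mathcal G=\eta\mathbb Z\cap[-1,1]$. Draw $PR$ indices independently from the distribution $w$, and arrange them into groups

$$
I_s=(i_{s,1},\dots,i_{s,R}),\qquad s\in[P].
$$

Repetitions are allowed, and $x_{I_s}\in\mathbb R^R$ lists the corresponding variables. For $a\in\mathcal G^R$, define

$$
\gamma_{l,s}(a)=\inf_{\mu\ge0}\Big[\frac1R\sum_{r=1}^R\frac{\psi_{l,i_{s,r}}(w_{i_{s,r}}a_r,\mu)}{w_{i_{s,r}}}+g_l(\mu)\Big].
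$$

This is the Lagrangian bound of Lemma 1, with the sum over all variables estimated from one group. Lemma 1 and the choice $\mu=0$ give $|\gamma_{l,s}(a)|\le1$.

**Definition 2.** The *overlapping split formulation* is the big-M formulation together with

$$
\begin{aligned}
&\alpha_s\ge\frac1R\,a\cdot x_{I_s}-\sum_{l=1}^k\gamma_{l,s}(a)\lambda_l &&\forall s\in[P],\ a\in\mathcal G^R,\\
&\frac1P\sum_{s=1}^P\alpha_s\le3\eta .
\end{aligned} \tag{4}
$$

The disjuncts enter (4) only through the coefficients of $\lambda$. No variable is disaggregated, and no perspective function appears.

#### Illustrative example

Take $w_i=1/n$ and consider

$$
\Big[\sum_ix_i\le n/3\Big]\ \vee\ \Big[\sum_ix_i\ge n/3\Big],\qquad x\in[0,1]^n. \tag{ex-1}
$$

Let $\bar\lambda=(\frac12,\frac12)$ and $T\subseteq[n]$. Every $y\in S(\bar\lambda)$ satisfies $\sum_{i\in T}y_i\le(n/3+|T|)/2$. Therefore

$$
\operatorname{dist}_w(\mathbf 1_T,S(\bar\lambda))\ge\frac{|T|}{2n}-\frac16. \tag{5}
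$$

Consider a $P$-split formulation from [11] with $P\le 2n/3$. Let $T$ contain half of each group, rounded down, so that $|T|\ge(n-P)/2$. Averaging $\mathbf 1_T$ within each group gives a point $\bar x$ with $2\bar x\in S_2$. Since $0\in S_1$, we have $\bar x\in S(\bar\lambda)$.

Apart from the box, the $P$-split formulation sees only the group sums, so it also accepts $\mathbf 1_T$. By (5), its mean error is at least $1/12-P/(4n)$. Adding further disjuncts $\sum_ix_i\ge b_l$ does not change this argument. As there are at least $Pk$ disaggregated variables, mean error $1/24$ requires at least $nk/6$ of them.

In (4), linear programming duality shows that $R\gamma_{1,s}$ and $R\gamma_{2,s}$ are the support functions of the disjuncts of (ex-1) in dimension $R$. Up to rounding, $\alpha_s$ thus bounds the distance from $x_{I_s}$ to the hull of a small copy of the disjunction.

### 3.1 Properties of the continuous relaxation

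Theorem 1 is our main result. None of its bounds depends on $k$.

**Theorem 1.** Let $P\ge1$, $N=\lceil6/\varepsilon\rceil$ and

$$
R=\Big\lceil\frac{C}{\varepsilon^2}\Big(m+\frac nP\log\frac2\varepsilon\Big)\Big\rceil .
$$

With probability at least $1-e^{-n}$, system (4) is a linear relaxation of (1) with mean error at most $\varepsilon$. It has $P$ auxiliary variables and at most $P(15/\varepsilon)^R+1$ inequalities.

*Proof.* The count follows from $|\mathcal G|=2N+1\le15/\varepsilon$.

*The groups.* Let $\hat w_i$ be the frequency of $i$ among the $PR$ indices, and put

$$
D_{l,s}(x)=\sup_{\mu\ge0}\Big[\frac1R\sum_rf_{l,i_{s,r}}(x_{i_{s,r}},\mu)-\sum_iw_if_{l,i}(x_i,\mu)\Big].
$$

We claim that, with the stated probability,

$$
\|\hat w-w\|_1\le2\eta
\qquad\text{and}\qquad
\frac1P\sum_sD_{l,s}(x)\le3\eta\quad\forall l\in[k],\ x\in\mathcal X. \tag{6}
$$

We have $\mathbb E\|\hat w-w\|_1\le\sum_i\sqrt{w_i/(PR)}\le\sqrt{n/(PR)}\le\eta$. By McDiarmid's inequality, the first bound fails with probability at most $e^{-\eta^2PR/2}$.

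For fixed $l$ and $x$, the average in (6) has expectation at most $\eta$, by Lemma 2. Changing one index changes it by at most $1/(PR)$. It therefore exceeds $2\eta$ with probability at most $e^{-2\eta^2PR}$. Take a union bound over all $l$ and all $x\in\mathcal X\cap\eta\mathbb Z^n$. The total failure probability is at most

$$
e^{-\eta^2PR/2}+2^n(N+1)^ne^{-2\eta^2PR}\le e^{-n}.
$$

Each $D_{l,s}$ is 2-Lipschitz in the maximum norm, and every point of $\mathcal X$ is within $\eta/2$ of the grid. This proves the claim. From now on, assume (6).

*Validity.* Let $x\in S_l$. Lemma 1 gives $g_l(\mu)\ge\sum_iw_if_{l,i}(x_i,\mu)$ for every $\mu$. Together with the first inequality in Lemma 1(3), this yields

$$
\frac1R\,a\cdot x_{I_s}-\gamma_{l,s}(a)
\le\sup_{\mu\ge0}\Big[\frac1R\sum_rf_{l,i_{s,r}}(x_{i_{s,r}},\mu)-g_l(\mu)\Big]
\le D_{l,s}(x). \tag{7}
$$

Thus $\lambda=e_l$ and $\alpha_s=D_{l,s}(x)$ satisfy (4). By convexity, the projection of (4) contains $\mathcal H$.

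*Error.* Let $(x,\lambda,\alpha)$ satisfy (4). Fix $a\in\mathcal G^n$, set $c_i=w_ia_i$, and choose arbitrary multipliers $\mu_1,\dots,\mu_k\ge0$. In group $s$, take the inequality indexed by $a_{I_s}$, and bound the infimum defining $\gamma_{l,s}$ by its value at $\mu_l$. Averaging over $s$ gives

$$
\sum_i\hat w_i\Big[a_ix_i-\sum_l\lambda_l\frac{\psi_{l,i}(c_i,\mu_l)}{w_i}\Big]-\sum_l\lambda_lg_l(\mu_l)\le3\eta .
$$

Both terms in the bracket lie between $0$ and $a_i$, so the bracket has absolute value at most 1. Replacing $\hat w$ by $w$ costs at most $2\eta$, and we obtain

$$
c\cdot x-\sum_l\lambda_l\Lambda_l(c,\mu_l)\le5\eta .
$$

Taking the infimum over each $\mu_l$ replaces $\Lambda_l(c,\mu_l)$ by $\sigma_l(c)$. Every vector with $|c_i|\le w_i$ is within $\ell_1$ distance $\eta$ of a vector of the form just considered. By (2), the error is at most $6\eta\le\varepsilon$. ∎

Corollary 1 states the consequence for MIP formulations.

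**Corollary 1.** For fixed $\varepsilon$ and $m$, disjunction (1) has an exact MIP formulation with $O(n+k)$ variables and constraints such that every point of its continuous relaxation satisfies

$$
\operatorname{dist}_2(x,S(\lambda))\le\varepsilon\operatorname{diam}(\mathcal X).
$$

This holds for boxes with arbitrary side lengths. The same accuracy is attained by adding $O(n/\log n)$ variables and polynomially many inequalities to big-M.

*Proof.* For side lengths $u_i$, choose $w_i=u_i^2/\sum_ju_j^2$. A displacement $z\in[-1,1]^n$ in the scaled variables has squared length $\sum_iu_i^2z_i^2\le\operatorname{diam}(\mathcal X)^2\|z\|_w$. Apply Theorem 1 with error $\varepsilon^2$, and with $P=n$ or $P=\lceil n/\log n\rceil$. Adding a linear relaxation to big-M does not change its integer feasible points in the $(x,\lambda)$ space. ∎

## 4 Problems with multiple disjunctions

The applications in [11] contain many disjunctions on the same variables, each with few terms. Treating $L$ of them separately takes order $nL$ variables, even with Corollary 1. Theorem 2 shows that the auxiliary variables can be shared. We add an index $j\in[L]$ for the disjunction.

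**Theorem 2.** Fix $\varepsilon$, $m$ and $k$, and consider $L$ disjunctions of the form (1) on the same variables $x$. There is a linear system with $O(n)$ auxiliary variables and $O(n+L)$ inequalities with the following properties.

1. Its projection contains every $(x,\lambda^1,\dots,\lambda^L)$ such that $(x,\lambda^j)\in\mathcal H_j$ for all $j$.
2. Each of its solutions satisfies $\operatorname{dist}_w(x,S_j(\lambda^j))\le\varepsilon$ for every $j$.

*Proof.* Draw groups as before, with $N=\lceil11/\varepsilon\rceil$, $P=n$ and $R=\lceil C(m+k+\log(2/\varepsilon))/\varepsilon^2\rceil$. We claim that, with positive probability, (6) holds for all $Lk$ disjuncts and also

$$
\frac1P\sum_s\max_l\big[\gamma_{j,l,s}(a_{I_s})-\sigma_{j,l}(c)\big]\le3\eta
\qquad\forall j\in[L],\ a\in\mathcal G^n, \tag{8}
$$

where $c_i=w_ia_i$.

To prove (8), fix for each $(j,l,a)$, before drawing the groups, a multiplier $\mu$ with $\Lambda_{j,l}(c,\mu)\le\sigma_{j,l}(c)+\eta$. The bracket in (8) is at most $\eta+Y_{l,s}$, where $Y_{l,s}$ is the group average of the numbers $\psi_{j,l,i}(c_i,\mu)/w_i\in[-1,1]$ minus its expectation. We have

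$$
\mathbb E\max_lY_{l,s}\le\Big(\sum_l\mathbb EY_{l,s}^2\Big)^{1/2}\le\sqrt{k/R}\le\eta .
$$

By McDiarmid's inequality, $P^{-1}\sum_s\max_lY_{l,s}$ exceeds $2\eta$ with probability at most $e^{-\eta^2PR/2}$. A union bound over the $L(2N+1)^n$ pairs $(j,a)$ proves the claim.

Call a function $\tau:\mathcal G^R\to\eta\mathbb Z\cap[-2,2]$ a *table*. The number of tables depends only on $\varepsilon,m,k$. For $\theta\in\mathcal G^k$, let $\tau_{j,\theta,s}$ be the table obtained by rounding $\max_l[\gamma_{j,l,s}(a)-\theta_l]$ up to a multiple of $\eta$. The system is

$$
\begin{aligned}
&\alpha_{s,\tau}\ge\frac1R\,a\cdot x_{I_s}-\tau(a) &&\forall s\in[P],\ \text{tables }\tau,\ a\in\mathcal G^R,\\
&\frac1P\sum_s\alpha_{s,\tau_{j,\theta,s}}\le\theta\cdot\lambda^j+3\eta &&\forall j\in[L],\ \theta\in\mathcal G^k .
\end{aligned}
$$

It has the stated size.

For property 1, give each $\alpha_{s,\tau}$ its least feasible value, which is a convex function of $x$. If $x\in S_{j,l}$, then (7) gives $\alpha_{s,\tau_{j,\theta,s}}\le\theta_l+D_{j,l,s}(x)$. By (6), the inequalities for disjunction $j$ hold at $(x,e_l)$. They are convex in $(x,\lambda^j)$, so they hold on $\mathcal H_j$.

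For property 2, fix $j$ and $a\in\mathcal G^n$. Since $|\sigma_{j,l}(c)|\le1$, we can choose $\theta_l\in\mathcal G$ with $\sigma_{j,l}(c)\le\theta_l\le\sigma_{j,l}(c)+\eta$. By (8), the average of $\tau_{j,\theta,s}(a_{I_s})$ over $s$ is at most $4\eta$. The system therefore implies $\sum_i\hat w_ia_ix_i\le\theta\cdot\lambda^j+7\eta$, and hence

$$
c\cdot x\le\sum_l\lambda^j_l\sigma_{j,l}(c)+10\eta .
$$

Rounding $c$ in (2) gives error at most $11\eta\le\varepsilon$. ∎

**Remark 1.** Theorem 2 applies to a layer of $L$ ReLU neurons on $n$ inputs. For a neuron $y=\max\{0,a\cdot x+b\}$, cut the range of $a\cdot x$ into $\lceil1/\varepsilon\rceil$ equal intervals. These define a disjunction with $m=2$. Bound $y$ between the $\lambda$-averages of its least and greatest values on the intervals. The resulting relaxation has size $O(n+L)$. For each neuron, every solution is within mean distance $\varepsilon$ in $x$, and within $\varepsilon\|a\|_1$ in $y$, of a point in the convex hull of that neuron's graph.

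## 5 Beyond the mean error

A small mean error permits large errors in a few coordinates. We now require accuracy in every coordinate, so the construction cannot favor any weights $w$. Theorem 3 intersects one simple relaxation for each possible sample from the objective. It is an approximate, averaged form of the intersection principle in [18, Proposition 5].

**Theorem 3.** A disjunction of any number of nonempty sets of the form (3) has a linear relaxation with maximum error at most $\varepsilon$ and at most $(2n/\varepsilon)^{Cm/\varepsilon^2}$ auxiliary variables and inequalities.

*Proof.* Let $\eta=\varepsilon/4$ and $N=\lceil n/\eta\rceil$. Choose $R=O(m/\varepsilon^2)$ so that the bound in Lemma 2 is at most $\eta$. A *sample* $J$ is a list of $R$ pairs $(i_r,a_r)\in[n]\times\{-N,\dots,N\}$. For each $l$, let $\mu_l(J)\ge0$ minimize

$$
g_l(\mu)-\frac NR\sum_r\pi_{l,i_r}(a_r,\mu)
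$$

to within $\eta N$. For every sample $J$, impose

$$
\begin{aligned}
&z_{J,i}\ge ax_i-\sum_l\lambda_l\psi_{l,i}(a,\mu_l(J)) &&\forall i\in[n],\ a\in\{-N,\dots,N\},\\
&\sum_iz_{J,i}\le\sum_l\lambda_lg_l(\mu_l(J)).
\end{aligned}
$$

There are $(n(2N+1))^R$ samples, which gives the size bound. For $x\in S_l$ and $\lambda=e_l$, the values $z_{J,i}=\varphi_{l,i}(x_i,\mu_l(J))$ are feasible by Lemma 1(1). So the system is a linear relaxation.

Let $c\in\mathbb Z^n$ with $\|c\|_1=N$. Every solution satisfies, for every $J$,

$$
c\cdot x\le\sum_l\lambda_l\Lambda_l(c,\mu_l(J)). \tag{9}
$$

Draw the $i_r$ independently with probabilities $|c_i|/N$, and set $a_r=c_{i_r}$. By Lemma 1(2),

$$
\Lambda_l(c,\mu)=\sum_i(c_i)_++g_l(\mu)-N\,\mathbb E\,\pi_{l,i_1}(c_{i_1},\mu).
$$

Thus $\mu_l(J)$ nearly minimizes the sample version of $\Lambda_l(c,\cdot)$. By Lemma 2, the expected uniform distance between the two versions is at most $\eta N$. Hence $\mathbb E\Lambda_l(c,\mu_l(J))\le\sigma_l(c)+3\eta N$.

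Take expectations in (9) and divide by $N$. Every unit vector of $\ell_1$ is within $n/N\le\eta$ of some $c/N$, so (2) gives error at most $4\eta$. ∎

To obtain a size nearly linear in $n$, we apply Theorem 3 to the groups of an ordinary partition. This requires rounding the partial sums of the constraints. Lemma 3 supplies a norm in which such rounding is harmless. It is built from a Macbeath region [13].

**Lemma 3.** Let $S=\{x\in\mathcal X:H(x)\le b\}$ and $x^0\in S$. There is a subspace $V\subseteq\mathbb R^m$ and a norm $\|\cdot\|$ on $V$, equal to the maximum norm in some basis, with the following properties.

1. For $x\in S$ and any partition $I_1,\dots,I_P$ of $[n]$, the vectors $u_s=\sum_{i\in I_s}(h_i(x_i)-h_i(x_i^0))$ lie in $V$. They satisfy $\|u_s\|\le1$ and $\sum_s\|u_s\|\le2m$.
2. If $y\in\mathcal X$, $v\in V$ and $H(y)\le b+v$, then $\operatorname{dist}_\infty(y,S)\le m\|v\|$.

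*Proof.* The set $Z=H(\mathcal X)+\mathbb R^m_+$ is closed, convex and bounded below. Hence $M=\{v:b+v\in Z,\ b-v\in Z\}$ is compact, convex and symmetric, and it contains $0$. Let $V$ be its span. Choose a basis of $V$ from $M$ with the largest absolute determinant, and use the maximum norm in that basis. By Cramer's rule, $\|v\|\le1$ on $M$. By convexity, $\|v\|\le1/m$ implies $v\in M$.

Let $u$ be the sum of any subfamily of the $u_s$. Both $H(x^0)+u$ and $H(x)-u$ are values of $H$ at points that mix coordinates of $x$ and $x^0$. Since $H(x^0)\le b$ and $H(x)\le b$, we get $u\in M$. In each basis coordinate, the positive entries of the $u_s$ therefore sum to at most $1$, and the negative entries to at least $-1$. This proves part 1.

For part 2, we may assume $\rho=m\|v\|>0$. As $v/\rho\in M$, some $z\in\mathcal X$ has $H(z)\le b-v/\rho$. Then $(y+\rho z)/(1+\rho)$ belongs to $S$ and is within $\rho$ of $y$. ∎

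**Theorem 4.** For fixed $\varepsilon$ and $m$, disjunction (1) has a linear relaxation with maximum error at most $\varepsilon$ and

$$
O\big((nk^{1-\delta}+k)\log(2n)\big),\qquad\delta=\frac{\varepsilon^2}{Cm},
$$

auxiliary variables and inequalities.

*Proof.* Partition $[n]$ into $P\le nk^{-\delta}+1$ groups $I_s$ of size at most $\lceil k^\delta\rceil$. Let $\eta=\varepsilon/(12m^2)$ and $\rho=3m\eta$. Apply Lemma 3 to each disjunct. We omit the index $l$ from $H$, $b$, $x^0$, $V$, the norm and the cubes below.

For $t=0,\dots,\lceil\log_2P\rceil$, cover $\{u\in V:\|u\|\le2^{-t}\}$ by at most $\lceil2/\eta\rceil^m$ cubes of radius $\eta2^{-t-1}$. Write $K_a$ for these cubes, with centers $\bar u_a$ and radii $\rho_a$. There are $O(\log(2n))$ of them, and each $u$ with $\|u\|\le1$ lies in a cube with $\rho_a\le\eta(\|u\|+1/P)$. Define

$$
S_{l,s,a}=\Big\{y\in[0,1]^{I_s}:\sum_{i\in I_s}\big(h_i(y_i)-h_i(x_i^0)\big)\le u\text{ for some }u\in K_a\Big\},
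$$

and discard the empty sets. Introduce $\nu_{l,s,a}\ge0$ and $v_l\in V$, and impose, for every $l$,

$$
\begin{aligned}
&\sum_a\nu_{l,s,a}=\lambda_l\quad\forall s, &&\sum_{s,a}\rho_a\nu_{l,s,a}\le\rho\lambda_l,\\
&\|v_l\|\le\rho\lambda_l, &&\sum_{s,a}\nu_{l,s,a}\bar u_a+v_l\le\lambda_l\big(b-H(x^0)\big).
\end{aligned}
$$

For each $s$, also impose the relaxation of Theorem 3, with error $\varepsilon/2$, for the disjunction $x_{I_s}\in\bigcup_{l,a}S_{l,s,a}$ with weights $\nu_{l,s,a}$. By the choice of $\delta$, each of these $P$ relaxations has size $O(k)$. The total size is $O(Pk\log(2n))$, as claimed.

For validity, let $x\in S_l$ and $\lambda=e_l$. In each group, put weight one on a cube $K_{a(s)}$ containing $u_s$, chosen as above. Lemma 3(1) gives $\sum_s\rho_{a(s)}\le\eta(2m+1)\le\rho$. The choice $v_l=\sum_s(u_s-\bar u_{a(s)})$ then satisfies the remaining constraints.

Conversely, take any solution. There are points $y^{l,s,a}\in S_{l,s,a}$ such that $x_{I_s}$ is within $\varepsilon/2$ of $\sum_{l,a}\nu_{l,s,a}y^{l,s,a}$. For $\lambda_l>0$, define $y^l\in\mathcal X$ on group $s$ as $\sum_a\nu_{l,s,a}y^{l,s,a}/\lambda_l$. Then $\|x-\sum_l\lambda_ly^l\|_\infty\le\varepsilon/2$. By convexity, there are $\xi_{s,a}\in V$ with $\|\xi_{s,a}\|\le\rho_a$ and

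$$
H(y^l)\le H(x^0)+\frac1{\lambda_l}\sum_{s,a}\nu_{l,s,a}(\bar u_a+\xi_{s,a})
\le b+\frac1{\lambda_l}\Big(\sum_{s,a}\nu_{l,s,a}\xi_{s,a}-v_l\Big).
$$

The last term has norm at most $2\rho$. By Lemma 3(2), $y^l$ is within $2m\rho=\varepsilon/2$ of $S_l$. ∎

## 6 Limits on the size of relaxations

The lower bounds in this section apply to all linear relaxations. We take $m=1$ and $w_i=1/n$.

### 6.1 Variables versus inequalities

Theorem 5 shows that the bound $P\,2^{O(n/P)}$ of Theorem 1 cannot be improved, apart from the constant in the exponent. Its proof applies the counting argument of [8] to our error measure.

**Theorem 5.** A linear relaxation of (ex-1) with $P$ auxiliary variables, $F$ inequalities and mean error below $1/12$ satisfies

$$
F+P+1\ge\frac{P+1}{4e}\exp\Big(\frac{n}{72(P+1)}\Big)\ge\frac n{288}.
$$

*Proof.* By Hoeffding's inequality, two uniform random subsets of $[n]$ share more than $n/3$ elements with probability at most $e^{-n/72}$. Conditioning both to have size at least $n/2$ multiplies this bound by at most 4. By Turán's theorem, there are at least $e^{n/72}/4$ sets of size at least $n/2$ whose pairwise intersections have size at most $n/3$.

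Fix $\lambda=\bar\lambda$ and project the $F$ inequalities onto $x$. By (5), the projection excludes $\mathbf 1_T$ for each of these sets $T$. For two distinct sets, it contains the midpoint

$$
\tfrac12(\mathbf 1_T+\mathbf 1_{T'})=\tfrac12\mathbf 1_{T\cap T'}+\tfrac12\mathbf 1_{T\cup T'}\in S(\bar\lambda).
$$

Hence no valid inequality excludes two of the points $\mathbf 1_T$.

The projection is described by one inequality per extreme ray of the projection cone. Each such ray is determined by its support, which has at most $P+1$ elements. Therefore

$$
\frac{e^{n/72}}4\le\sum_{j\le P+1}\binom Fj\le\Big(\frac{e(F+P+1)}{P+1}\Big)^{P+1}.
$$

This gives the first bound. The second follows from $e^t\ge et$. ∎

### 6.2 Dependence on the accuracy

The exponents in Theorems 1 and 3 grow like $\varepsilon^{-2}$. To show that this is necessary for bounds independent of $k$, we use the disjunction

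$$
\bigvee_{A\subseteq[n]}\Big[\sum_{i\in A}x_i\le\kappa\Big],\qquad x\in[0,1]^n. \tag{ex-2}
$$

Here $\sigma_A(\mathbf 1_T)=|T\setminus A|+\min\{\kappa,|A\cap T|\}$. Lemma 4 is a version of Yannakakis' factorization argument [19].

**Lemma 4.** Suppose that a linear relaxation of (ex-2) with $F$ inequalities implies $\mathbf 1_T\cdot x\le\sum_A\lambda_A\sigma_A(\mathbf 1_T)+\zeta$ for all $T$ in a family $\mathcal T$. Let $Q=F+2n$. Then there are nonnegative functions $U_j,V_j$ such that

$$
0\le\sum_{j=1}^QU_j(A)V_j(T)-\min\{\kappa,|A\cap T|\}\le\zeta
\qquad\forall A\subseteq[n],\ T\in\mathcal T .
$$

*Proof.* Apply Farkas' lemma on the hyperplane $\sum_A\lambda_A=1$. The slack of the inequality for $T$ is a nonnegative combination of the slacks of the $F$ inequalities and the $2n$ variable bounds, plus a term $\sum_A\beta_{A,T}\lambda_A$ with $\beta_{A,T}\ge0$. Call the first $Q$ coefficients $V_j(T)$.

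Evaluate at a solution with $\lambda=e_A$ and $x$ maximizing $\mathbf 1_T\cdot x$ over $S_A$. This shows that $\beta_{A,T}\le\zeta$. Now fix a solution with $\lambda=e_A$ and $x=\mathbf 1_{[n]\setminus A}$, and let $U_j(A)$ be its slacks. Evaluating there gives $\min\{\kappa,|A\cap T|\}+\zeta=\sum_jU_j(A)V_j(T)+\beta_{A,T}$. ∎

Lemma 5 says that a function approximating a kink must grow quickly away from the real axis.

**Lemma 5.** Let $\Psi$ be a trigonometric polynomial that is within $\zeta>0$ of $\beta_0+\beta_1\cos t-\beta|\cos t|$ for all real $t$. Let $N\ge2$ be even, with $\beta\ge60N\zeta$. Then, for every $y>0$,

$$
\sup_{|\operatorname{Im}t|\le y}|\Psi(t)|\ge\frac\zeta N\,e^{Ny}.
$$

*Proof.* Consider the functional

$$
\Psi\mapsto\sum_j\Big(1-\frac{|j-2N|}N\Big)_+\mathrm i^{-j}\,\hat\Psi(j).
$$

It integrates $\Psi$ against a translated and modulated Fejér kernel, so its absolute value is at most $\sup_{t\in\mathbb R}|\Psi(t)|$. Its weights are supported on $N<j<3N$. They sum to $N$, and those with even $j$ sum to $N/2$.

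For $j\ge2$, the function being approximated has Fourier coefficient $2\beta\,\mathrm i^j/(\pi(j^2-1))$ if $j$ is even, and $0$ otherwise. The functional therefore takes a value of at least $\beta/(9\pi N)\ge2\zeta$ on it. So its absolute value at $\Psi$ is at least $\zeta$, and $|\hat\Psi(j)|\ge\zeta/N$ for some $j>N$. Moving the integral defining $\hat\Psi(j)$ to the line $\operatorname{Im}t=-y$ proves the claim. ∎

The first part of Theorem 6 is related to the Gap-Hamming bound of [6], although the proof is different. The second part uses the random restriction method of [7].

**Theorem 6.** There is an absolute constant $c_0>0$ such that the following hold for all sufficiently small $\varepsilon$.

1. Let $n=\lceil\varepsilon^{-2}\rceil$ and $\kappa=n/4$. Every linear relaxation of (ex-2) with mean error at most $\varepsilon$ has at least $n\exp\big(c_0\varepsilon^{-2}/\log^2(1/\varepsilon)\big)$ inequalities.
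2. Let $\kappa=\lceil\varepsilon^{-2}\rceil/2$, and let $n$ be sufficiently large. Every linear relaxation of (ex-2) with maximum error at most $\varepsilon$ has at least $n^{c_0\varepsilon^{-2}/\log(1/\varepsilon)}$ inequalities.

*Proof of part 1.* Apply Lemma 4 to all sets $T$, with $\zeta=\varepsilon n$, and divide by $n$. We get $W=\sum_{j\le Q}U_jV_j$ with values in $[0,1]$, within $\varepsilon$ of $\min\{1/4,|A\cap T|/n\}$. Identify $A,T$ with sign vectors $a,z$. With expectations over independent uniform signs, define

$$
B(\rho)=\mathbb E\Big[W(a,z)\prod_i(1+\rho a_iz_i)\Big]=\sum_j\mathbb E\big[U_j\,\mathsf T_\rho V_j\big],
$$

where $\mathsf T_\rho$ multiplies the Walsh coefficients of degree $d$ by $\rho^d$.

For $\rho\in[-1,1]$, the product is a probability density under which $|A\cap T|$ is binomial with parameters $n$ and $(1+\rho)/4$. Hence

$$
0\le B(\rho)\le1,\qquad\Big|B(\rho)-\frac14-\frac{\rho-|\rho|}8\Big|\le2\varepsilon. \tag{10}
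$$

Since $0\le U_jV_j\le1$ and $\sum_j\mathbb EU_j\,\mathbb EV_j\le1$, every $p\ge1$ satisfies

$$
\sum_j\|U_j\|_p\|V_j\|_p\le\sum_j(\mathbb EU_j\,\mathbb EV_j)^{1/p}\le Q^{1-1/p}.
$$

Taking $p=2$ gives $|B(\rho)|\le Q^{1/2}$ for complex $|\rho|\le1$. Beckner's inequality [4] states that $\mathsf T_{\pm\mathrm i\sqrt{p-1}}$ is a contraction from $L_p$ to $L_{p/(p-1)}$ on the uniform cube, for $1<p\le2$. With $p=1+y^2$ and Hölder's inequality, it gives $|B(\pm\mathrm iy)|\le Q^{y^2}$ for $0<y\le1$.

Define a real polynomial $\Phi$ by $\Phi(\rho^2)=(B(\rho)+B(-\rho))/2$. The subharmonic function $\log|\Phi(u)|/\log Q$ is at most $0$ on $[0,1]$, at most $|u|$ on $[-1,0]$, and at most $1/2$ on the unit circle. On the boundary of the upper half disk, it is therefore at most the bounded harmonic function

$$
\frac2\pi\arg\frac{1+u}{1-u}-\frac1\pi\operatorname{Im}(u\log u).
$$

Indeed, this function equals $0$ on $(0,1)$ and $|u|$ on $(-1,0)$, and is at least $1/2$ on the arc. The maximum principle and symmetry give

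$$
\log|\Phi(u)|\le|u|\big(3+\log(1/|u|)\big)\log Q\qquad(|u|\le1). \tag{11}
$$

Let $N$ be the least even integer with $N\ge3\log(1/\varepsilon)$, and let $r=960N\varepsilon$. For small $\varepsilon$, we have $r\le1/2$. By (10), Lemma 5 applies to $\Psi(t)=\Phi(r^2\cos^2t)$ with $\beta=r/8$, $\zeta=2\varepsilon$ and $y=1$. Since $|\cos t|\le2$ on this strip, (11) yields

$$
4r^2\big(3+2\log(1/\varepsilon)\big)\log Q\ge\log\big(2\varepsilon e^N/N\big)\ge\log(1/\varepsilon).
$$

Thus $\log Q\ge1/(20r^2)$. As $F=Q-2n$ and $n=\lceil\varepsilon^{-2}\rceil$, part 1 follows. ∎

*Proof of part 2.* Let $R=\lceil\varepsilon^{-2}\rceil$ and $K=\lfloor n/R\rfloor$. Fix $R$ disjoint sets of $K$ indices, and let $\mathcal T$ consist of the sets that pick one index from each. Apply Lemma 4 with $\zeta=\varepsilon R$ and divide by $R$. We get $W=\sum_{j\le Q}U_jV_j\le1$, within $\varepsilon$ of $\min\{1/2,|A\cap T|/R\}$. Suppose that $Q\le K^d$ for an integer $1\le d<R$. We bound $d$ from below.

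Let $A$ be uniform. Drop the terms with $U_j=0$ and rescale so that $\mathbb EU_j=1$. Then $\sum_jV_j(T)\le1$. Discard also the terms with $\max U_j>QK$. They have $V_j(T)<1/(QK)$, so their total expectation is at most $1/K$ for every $T$.

For a remaining $U=U_j$ and $E\subseteq[n]$, let $U^E$ be the conditional expectation of $U$ given $A\cap E$. The quantity $\mathbb E[U^E\log U^E]$ is nondecreasing in $E$ and lies in $[0,\log(QK)]$. Put $\xi=\varepsilon2^{-R-1}$. Starting from $E=\emptyset$, add a member of $\mathcal T$ to $E$ whenever this increases the quantity by more than $\xi^2/2$. The process stops at a set $E_j$ of size $O_\varepsilon(\log K)$.

The increase caused by adding $T$ is the relative entropy of $U^{E\cup T}$ with respect to $U^E$. Pinsker's inequality therefore gives $\mathbb E|U^{E_j\cup T}-U^{E_j}|\le\xi$ for every $T\in\mathcal T$. Conditioning on $A\cap T$, we obtain

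$$
\mathbb E\big|U_j^T-U_j^{T\cap E_j}\big|\le\xi .
$$

A uniform $T\in\mathcal T$ meets $E_j$ in more than $d$ indices with probability at most $2^R(|E_j|/K)^{d+1}=o(1/Q)$. For large $n$, we can thus fix $T$ with $|T\cap E_j|\le d$ for all $j$.

The function $W'=\sum_jV_j(T)U_j^{T\cap E_j}$ is within $\xi+1/K\le\varepsilon2^{-R}$ of $\mathbb E[W\mid A\cap T]$ in $L_1$. Both depend on only $R$ bits, so they differ by at most $\varepsilon$ everywhere. Hence $W'$ is within $2\varepsilon$ of $\min\{1/2,|A\cap T|/R\}$.

Let $B(\theta)$ be the expectation of $W'$ when each element of $T$ belongs to $A$ independently with probability $\theta$. Every term of $W'$ is nonnegative and depends on at most $d$ bits. Therefore

$$
B(\theta)=\sum_{j=0}^db_j\theta^j(1-\theta)^{d-j}\ \text{ with }b_j\ge0,
\qquad|B(\theta)-\min\{\tfrac12,\theta\}|\le3\varepsilon\ \text{ on }[0,1].
$$

For complex $z$, nonnegativity of the coefficients gives

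$$
|B(z)|\le(|z|+|1-z|)^d\,B\Big(\frac{|z|}{|z|+|1-z|}\Big)\le(|z|+|1-z|)^d .
$$

Thus $\Psi(t)=B(\cos^2(t/2))$ satisfies $|\Psi(t)|\le\cosh^d(\operatorname{Im}t)\le e^{d(\operatorname{Im}t)^2/2}$. For real $t$, it is within $3\varepsilon$ of $\frac12+\frac14(\cos t-|\cos t|)$.

Apply Lemma 5 with $y=N/d$, where $N$ is the largest even integer at most $1/(720\varepsilon)$. We obtain

$$
d\ge\frac{N^2}{2\log(N/(3\varepsilon))}=\Omega\Big(\frac1{\varepsilon^2\log(1/\varepsilon)}\Big).
$$

For every smaller positive integer $d$ and all large $n$, we conclude that $F+2n>\lfloor n/R\rfloor^d$. This proves part 2. ∎

## 7 Computational considerations

For affine constraints with rational data, $\gamma_{l,s}(a)$ is the infimum of a function that is piecewise linear on an arrangement of $O(n+R)$ hyperplanes in $\mathbb R^m_+$. The function is bounded below, so the infimum is attained at a vertex. For fixed $\varepsilon$ and $m$, the formulation with $P=n$ can therefore be constructed in randomized polynomial time.

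Our bounds count variables and constraints. The columns of $\lambda$ in (4) are dense, so there are still order $nk$ nonzero coefficients, as in a big-M formulation with dense data. The error bounds concern each disjunction separately, and other constraints in a model can magnify their effect on the optimal value.

The constants are too large for direct use, and we report no experiments. By Theorem 6, an exponential dependence on the accuracy is unavoidable for bounds independent of $k$. An implementation would use small groups, or generate the inequalities of (4) as cuts.

## 8 Conclusions

For disjuncts with a fixed number of convex separable constraints over a box, approximating the convex hull does not require a copy of the variables for each disjunct. Overlapping groups reach any fixed mean or Euclidean accuracy at the size of big-M, with an optimal trade-off between variables and inequalities. The auxiliary variables can also be shared among many disjunctions.

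In the maximum norm, we saved a power of $k$ and determined the exponent of the best bound independent of $k$, up to a logarithmic factor. We do not know whether a size nearly linear in $n+k$ is possible in that norm.
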